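\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\fNN}{f_{\mathrm{NN}}^{(t)}}
\DeclareMathOperator{\CP}{CP}
\DeclareMathOperator{\Stab}{Stab}
\DeclareMathOperator{\gen}{gen}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{defin}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Noise Stability and Generalization of Gradient Descent:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the theorem of~\cite{ABC22} that bounds from below the generalization error of noisy gradient descent (GD) on symmetric neural networks in terms of the \emph{noise stability} of a Boolean target. We give a self-contained proof of about one page, made of a weighted Cauchy--Schwarz inequality and one application of $e^z\ge 1+z$ to a Gaussian likelihood ratio. It needs neither cross-predictability nor total variation distance, and it gives a bound that is \emph{linear} in the noise stability, from which the original fourth-root bound follows. For thresholded outputs we obtain the original inequality for all values of the parameters. For real-valued outputs we obtain it outside a degenerate range of vanishing step sizes, where an example shows that a correction is necessary.
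\end{abstract}

\section{Introduction}

Experiments on the Pointer Value Retrieval benchmark~\cite{ZRKB21} suggested that neural networks have trouble learning logical functions that are sensitive to noise. Abbe, Bengio, Cornacchia, Kleinberg, Lotfi, Raghu and Zhang~\cite[Theorem~1]{ABC22} supported this with a lower bound for fully connected networks. Their proof compares noise stability with cross-predictability, and leaves the analysis of training to a theorem of Abbe and Sandon~\cite{AS20}. Here we prove the whole statement directly.

We first fix the setting. For real functions on a hypercube, $\langle g,h\rangle=\E_X[g(X)h(X)]$ with $X$ uniform, $\|h\|^2=\langle h,h\rangle$, and $\hat h(S)=\langle h,\prod_{i\in S}x_i\rangle$. The target is $f:\{\pm1\}^n\to\{\pm1\}$, and the network is trained on its \emph{$2n$-extension} $\bar f(x_1,\dots,x_{2n})=f(x_1,\dots,x_n)$.

\begin{defin}[Noise stability]
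For $\delta\in[0,1/2]$, set $\Stab_\delta[f]=\E[f(X)f(Y)]$, where $Y$ is a copy of $X$ with bits negated independently at rate $\delta$. Equivalently~\cite[Theorem~2.49]{OD14},
\begin{equation}\label{eq:stab}
\Stab_\delta[f]=\sum_{S\subseteq[n]}(1-2\delta)^{|S|}\hat f(S)^2 .
\end{equation}
In particular $\Stab_\delta[f]$ lies in $[0,1]$ and is non-increasing in $\delta$.
\end{defin}

Let $h_w:\{\pm1\}^{2n}\to\bR$ be the function computed by a fully connected network with weights $w\in\bR^E$. A permutation $\pi\in S_{2n}$ acts on inputs by $(\pi x)_i=x_{\pi(i)}$. Reordering the first-layer weights accordingly gives a permutation matrix $R_\pi$ with $h_{R_\pi w}=h_w\circ\pi$. The initialization $W^0$ is \emph{permutation invariant} if $R_\pi W^0$ has the law of $W^0$ for every $\pi$.

\begin{defin}[Noisy GD~\cite{AS20,ABC22}]\label{def:gd}
Given a differentiable network and loss $L$, let $G(w,x,y)$ be the gradient $\nabla_wL(y,h_w(x))$ with each coordinate clipped to $[-A,A]$. Noisy GD on a target $F$, with batch size $b$, learning rate $\gamma$ and noise scale $\sigma>0$, is the iteration
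\begin{equation}\label{eq:gd}
W^j=W^{j-1}-\frac{\gamma}{b}\sum_{i=1}^bG\big(W^{j-1},X^j_i,F(X^j_i)\big)+Z^j,\qquad j=1,\dots,t .
\end{equation}
The inputs $X^j_i$ are uniform, $Z^j\sim\mathcal N(0,\sigma^2I_E)$, and all of these and $W^0$ are independent. For $b=\infty$, batch averages are replaced by expectations.
\end{defin}

The output is $\fNN=h_{W^t}$. Its generalization error is $\gen(\bar f,\fNN)=\frac12\E\|\bar f-\fNN\|^2$, where the expectation is over the training run. The inequality of~\cite{ABC22} reads
\begin{equation}\label{eq:source}
\gen(\bar f,\fNN)\ \ge\ \frac12-\kappa\cdot\Stab_\delta[f]^{1/4},
\qquad\text{where }\ \kappa:=\frac{\gamma t\sqrt E A}{\sigma}.
\end{equation}

\subsection{Contributions of this paper}
\begin{enumerate}
\item We give a short proof of a lower bound that is linear in $\Stab_{1/4}[f]$ and holds for every batch size (Theorem~\ref{thm:main}). The only outside facts used are Parseval's identity and~\eqref{eq:stab}.
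\item We deduce~\eqref{eq:source}, with the same constant and for all the values of $\delta$ and $b$ allowed in~\cite{ABC22} (Corollary~\ref{cor:source}). For real-valued outputs this requires $\kappa$ not to be too small ($\kappa\ge1$ is enough), and we show next that such a requirement cannot be avoided. For thresholded outputs nothing is required.
\end{enumerate}

\subsection{The degenerate range: illustration}\label{sec:example}
Take $f(x)=x_1$ and a single linear neuron $h_w(x)=w\cdot x$, with the permutation invariant initialization $W^0=(\frac1{2n},\dots,\frac1{2n})$. Before any training,
\[
\tfrac12\|\bar f-h_{W^0}\|^2=\tfrac12\|e_1-W^0\|_2^2=\frac12-\frac1{4n}.
\]
Now fix $t\ge1$ and $\kappa>0$, and let $\sigma\to0$ with $\gamma$ proportional to $\sigma$. Since $\|W^t-W^0\|_2\le\kappa\sigma+\|\sum_jZ^j\|_2$, the error after training tends to the same value. Hence~\eqref{eq:source}, read literally for real-valued outputs, can fail whenever $\kappa\Stab_\delta[f]^{1/4}<\frac1{4n}$. A symmetric network may be slightly correlated with the target without seeing any label, and a bound valid for all $\kappa$ must have an additive term that accounts for this.

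\subsection{Related literature}
\paragraph{GD lower bounds.}
Replacing a fixed target by a random element of its orbit goes back to~\cite{Ng04}, and bounding the target's effect on gradients by a Bessel-type inequality appears in~\cite{SSS17}. The comparison with a run that has no access to the labels, the \emph{junk flow}, is due to~\cite{AS20}. That proof tracks a total variation distance through training by triangle and data-processing inequalities, and reaches the cross-predictability by a tensorization and replica computation. Its fourth-root form is still in use~\cite{CMM26}.

The closest work is by Abbe and Boix-Adser\`a~\cite{AB22}, who introduced the alignment of Definition~\ref{def:align}. They show that the true and junk trajectories are close in distribution, show separately that the junk trajectory rarely does well, and combine the two into a tail bound involving the square root of the alignment. Their main theorem is for population gradients of the square loss, and their Appendix~A.3 recovers the cross-predictability bound. A streamlined version of their theorem is in~\cite[Section~3.2]{Poz26}, with simplifications credited there to Misiakiewicz.

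We keep the orbit, the junk flow and the alignment from these works. What we remove is the step showing that the two runs are close in distribution. Instead, the generalization error is bounded in the single line~\eqref{eq:line}.

\paragraph{Change of measure and Fourier estimates.}
Inequality~\eqref{eq:com} is a linearized form of the Donsker--Varadhan inequality~\cite{DV75}, a standard tool in information-theoretic generalization bounds~\cite{XR17}. The counting estimate in Lemma~\ref{lem:stab} is the one used in~\cite[Lemma~2]{ABC22}, and a similar factor drives the pattern matrix method~\cite{She11}. Weighting the Cauchy--Schwarz inequality lets us apply that estimate to an arbitrary test function, which is why cross-predictability can be bypassed.

\section{A lower bound that is linear in the noise stability}

Throughout, $F=\bar f\circ\pi$ with $\pi$ uniform in $S_{2n}$.

\begin{defin}[Alignment~\cite{AB22}]\label{def:align}
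The alignment $\lambda$ is the smallest number such that $\E_\pi\langle F,h\rangle^2\le\lambda\|h\|^2$ for all $h:\{\pm1\}^{2n}\to\bR$.
\end{defin}

\begin{thm}\label{thm:main}
Let $f:\{\pm1\}^n\to\{\pm1\}$. Train a fully connected network with $E$ weights and a permutation invariant initialization on $\bar f$, for $t$ steps of noisy GD with any batch size $b$. Then $\lambda\le\Stab_{1/4}[f]$, and
\[
\gen(\bar f,\fNN)\ \ge\ \frac12-\lambda-D,
\qquad\text{where }\ D:=\frac{\gamma^2tEA^2}{2\sigma^2}\Big(\lambda+\frac1b\Big).
\]
\end{thm}

The proof is in Appendix~\ref{app:main}. The first term $\lambda$ pays for what a network can achieve without labels, and $D$ pays for the labels.

The hypotheses of~\cite{ABC22} are phrased through the cross-predictability $\CP=\E\langle F,F'\rangle^2$, where $F'$ is an independent copy of $F$. We use it only to match those hypotheses.

\begin{cor}[Theorem~1 of~\cite{ABC22}]\label{cor:source}
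In the setting of Theorem~\ref{thm:main}, let $f$ be balanced and $b\ge1/\CP$. Let $\delta$ satisfy $\CP\le\Stab_\delta[f]$, as every $\delta\le1/4$ does. Then inequality~\eqref{eq:source} holds
\begin{itemize}
\item[(a)] for the real-valued output $h_{W^t}$, provided that $\kappa\ge1$ or $\kappa\Stab_\delta[f]^{1/4}\ge2\lambda$;
\item[(b)] for the thresholded output $\sgn h_{W^t}\in\{\pm1\}$, for every $\kappa\ge0$.
\end{itemize}
\end{cor}

The proof is in Appendix~\ref{app:cor}. Thresholding is the convention of~\cite{AS20}, on which the original proof rests. The proviso in (a) is sharp up to a factor $4$. Indeed, the example of Section~\ref{sec:example} has $\lambda=\frac1{2n}$, so it violates~\eqref{eq:source} for $\kappa\Stab_\delta[f]^{1/4}<\lambda/2$. In the excluded range, Theorem~\ref{thm:main} is the corrected statement. The variant of~\cite{ABC22} without input doubling is treated in Appendix~\ref{app:nodouble}.

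\section{Conclusion}
The noise stability bound of~\cite{ABC22} rests on two facts. A fixed function has mean squared correlation at most $\Stab_{1/4}[f]$ with a randomly placed copy of $f$, and a run without labels only ever tests the target against functions independent of it. One likelihood ratio transfers this to the true run with no loss in the exponent. The argument needs large batches, through the term $1/b$, and does not address small-batch SGD.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We first bound the alignment, and then bound the error in terms of it.

\subsection{From noise stability to alignment}

\begin{lemma}\label{lem:stab}
$\lambda\le\Stab_{1/4}[f]$.
\end{lemma}
\begin{proof}
The spectrum of $F$ is supported on the subsets of $I=\pi([n])$, which is a uniform $n$-subset of $[2n]$. By Cauchy--Schwarz,
\[
\langle F,h\rangle^2\le\Big(\sum_{S\subseteq I}2^{-|S|}\hat F(S)^2\Big)\Big(\sum_{S\subseteq I}2^{|S|}\hat h(S)^2\Big).
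\]
The first factor equals $\Stab_{1/4}[f]$ by~\eqref{eq:stab}. The second has expectation at most $\|h\|^2$, because $\pr(S\subseteq I)=\prod_{i=0}^{|S|-1}\frac{n-i}{2n-i}\le2^{-|S|}$.
\end{proof}

\subsection{From alignment to generalization}\label{app:dyn}

\paragraph{Randomizing the target.}
Differentiating $h_{R_\pi w}=h_w\circ\pi$ gives $G(R_\pi w,x,y)=R_\pi G(w,\pi x,y)$, as clipping commutes with $R_\pi$. So if $(W^j)$ is a run on $\bar f$, then $(R_\pi W^j)$ is a run on $\bar f\circ\pi$, with initialization $R_\pi W^0$, inputs $\pi^{-1}X^j_i$ and noise $R_\pi Z^j$. These have the same law as before, and the two runs have the same error. We may therefore train on the random target $F$. Let $P$ be the joint law of $\pi$, the batches and $W^0,\dots,W^t$.

\paragraph{Deleting the labels.}
Since $y=\pm1$, we can write $G(w,x,y)=G_0(w,x)+yG_1(w,x)$, where $G_1$ has entries in $[-A,A]$. The labels enter the $j$-th step of~\eqref{eq:gd} only through the term
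\[
\Delta_j=\frac\gamma b\sum_{i=1}^bF(X^j_i)\,G_1(W^{j-1},X^j_i).
\]
Let $Q$ be the law of the same variables when this term is deleted from every step. \emph{Under $Q$, the target is independent of the batches and of the weights.} Fix $W^{j-1}$ and let $g$ be one coordinate of $G_1(W^{j-1},\cdot)$. Expanding the square and averaging over $\pi$ and the $j$-th batch gives
\begin{equation}\label{eq:batch}
\E\Big(\frac1b\sum_{i=1}^bF(X_i^j)g(X_i^j)\Big)^2=\Big(1-\frac1b\Big)\E_\pi\langle F,g\rangle^2+\frac{\|g\|^2}b\le A^2\Big(\lambda+\frac1b\Big).
\end{equation}
Put $\xi_j=W^j-W^{j-1}+\frac\gamma b\sum_iG_0(W^{j-1},X^j_i)$. Given $\pi$, the batches and the earlier weights, $\xi_j$ has law $\mathcal N(0,\sigma^2I_E)$ under $Q$ and $\mathcal N(-\Delta_j,\sigma^2I_E)$ under $P$. Hence $dP/dQ=e^\Lambda$, with
\[
\Lambda=\sum_{j=1}^t\frac{\|\xi_j\|_2^2-\|\xi_j+\Delta_j\|_2^2}{2\sigma^2},
\qquad
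\E_Q\Lambda=-\sum_{j=1}^t\frac{\E_Q\|\Delta_j\|_2^2}{2\sigma^2}\ge-D,
\]
where the last step sums~\eqref{eq:batch} over the $E$ coordinates and the $t$ steps. As $e^z\ge1+z$, every bounded random variable $v$ satisfies
\begin{equation}\label{eq:com}
\E_P\,e^{-v}=\E_Q\,e^{\Lambda-v}\ge1-D-\E_Qv .
\end{equation}

\paragraph{Bounding the error.}
Let $h=h_{W^t}$, and let $u=\langle F,h\rangle^2/\|h\|^2\in[0,1]$, with $u=0$ if $h=0$. The squared distance from $F$ to the span of $h$ is $1-u$, so $\|F-h\|^2\ge1-u$. By independence, $\E_Qu\le\lambda$. Since $1-u/2\ge e^{-u}$ on $[0,1]$, inequality~\eqref{eq:com} gives
\begin{equation}\label{eq:line}
\frac12+\gen(\bar f,\fNN)\ \ge\ 1-\frac12\E_Pu\ \ge\ \E_P\,e^{-u}\ \ge\ 1-D-\lambda .
\end{equation}
This proves Theorem~\ref{thm:main}.\qed

\section{Proof of Corollary~\ref{cor:source}}\label{app:cor}

The following standard comparison (cf.~\cite{AS20,AB22}) translates the hypotheses.

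\begin{lemma}\label{lem:cp}
$\CP\le\lambda\le\sqrt{\CP}$.
\end{lemma}
\begin{proof}
For the first inequality, take $h=F'$ in Definition~\ref{def:align}. For the second, let $K(x,x')=\E_\pi[F(x)F(x')]$. For independent uniform $X,X'$ we have $\E K(X,X')^2=\CP$, so Cauchy--Schwarz gives $\E_\pi\langle F,h\rangle^2=\E[h(X)h(X')K(X,X')]\le\|h\|^2\sqrt{\CP}$.
\end{proof}

Lemmas~\ref{lem:stab} and~\ref{lem:cp} show that $\CP\le\Stab_\delta[f]$ for all $\delta\le1/4$. Now take any $\delta$ with $\CP\le\Stab_\delta[f]$, and write $s=\Stab_\delta[f]^{1/4}\le1$. Both $\lambda$ and $1/b$ are at most $\sqrt{\CP}\le s^2$, and $t\le t^2$, so
\[
D\le(\kappa s)^2 .
\]
We may assume $\kappa s<1/2$, since otherwise~\eqref{eq:source} is trivial.

\paragraph{Real-valued output.}
We have $D\le\kappa s/2$. We also have $\lambda\le\kappa s/2$: this is either the hypothesis, or else $\kappa\ge1$, in which case $s<1/2$ and $\lambda\le s^2\le\kappa s/2$. Theorem~\ref{thm:main} now gives~\eqref{eq:source}.

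\paragraph{Thresholded output.}
Let $h=\sgn h_{W^t}$ and $c=|\langle F,h\rangle|\in[0,1]$. The target can be randomized as before, so the error is at least $1-\E_Pc$.

Let $\tilde F$ apply $f$ to the other $n$ coordinates $x_{\pi(n+1)},\dots,x_{\pi(2n)}$. It has the same law as $F$. For each fixed $\pi$, the signs $F(X)$ and $\tilde F(X)$ are independent, and they are unbiased because $f$ is balanced. Therefore
\[
|\langle F,h\rangle|+|\langle\tilde F,h\rangle|=\max_\pm|\langle F\pm\tilde F,h\rangle|\le\max_\pm\E_X|F(X)\pm\tilde F(X)|=1,
\]
and so $\E_Qc\le1/2$. (A related bound for correlation distillation with erasures appears in~\cite{OW12}.) Apply~\eqref{eq:com} to $v=\theta(c-\frac12)$ with $0<\theta\le1$. Using $e^{-v}\le1-v+v^2$ for $|v|\le1$, we get
\[
1-\theta\Big(\E_Pc-\frac12\Big)+\frac{\theta^2}4\ge1-D,
\qquad\text{that is,}\qquad
\E_Pc\le\frac12+\frac D\theta+\frac\theta4 .
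\]
Choosing $\theta=2\kappa s$, or letting $\theta\to0$ if $\kappa s=0$, yields $\E_Pc\le\frac12+\kappa s$. This is~\eqref{eq:source}.\qed

\begin{remark}[Misclassification]
The appendix of~\cite{ABC22} works with the probability of a wrong label, which can be bounded in the same way. The last two inequalities of~\eqref{eq:line} also apply to $h=\sgn h_{W^t}$, and give $\E_P\langle F,h\rangle^2\le2(\lambda+D)$. For $\kappa\ge1$ this is at most $4(\kappa s)^2$, so
$\pr\big(h(X)\ne F(X)\big)=\frac12-\frac12\E_P\langle F,h\rangle\ge\frac12-\kappa s$.
\end{remark}

\section{Removing the input doubling}\label{app:nodouble}

Appendix~\ref{app:dyn} and Lemma~\ref{lem:cp} never use the dummy coordinates. They remain valid for a network with $n$ inputs trained on $f$ itself, with $\lambda$ and $\CP$ now defined by $F=f\circ\pi$ for $\pi$ uniform in $S_n$. Only Lemma~\ref{lem:stab} has to be replaced.

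\begin{prop}
Let $a>0$ and $1\le d<n$. Let $\mathcal S$ be the family of sets $S$ with $\hat f(S)^2>n^{-a}$ and $|S|\le n-d$, and let $\eta=\sum_{S\notin\mathcal S}\hat f(S)^2$. Then $\lambda\le2n^a\Stab_\delta[f]+2\eta$ for all $\delta\le d/(2n)$.
\end{prop}
\begin{proof}
Put $\rho=1-d/n$. By Parseval, $|\mathcal S|\le n^a$. For $1\le k\le n-d$ we have $\binom nk\ge(n/k)^k\ge\rho^{-k}$, so $\pr(S\in\pi(\mathcal S))\le n^a\rho^{|S|}$ for every $S$. Write $F=F_1+F_2$, where $F_1$ keeps the coefficients indexed by $\pi(\mathcal S)$. The proof of Lemma~\ref{lem:stab}, with weights $\rho^{\pm|S|}$, gives $\E_\pi\langle F_1,h\rangle^2\le n^a\Stab_{d/(2n)}[f]\,\|h\|^2$. Also $\langle F_2,h\rangle^2\le\eta\|h\|^2$. The claim follows from $(p+q)^2\le2p^2+2q^2$ and monotonicity in $\delta$.
\end{proof}

The non-dense and non-extremal assumptions of~\cite{ABC22} give $\eta=n^{-\omega(1)}$ for some constant $a$ and every constant $d$. For $b\ge1/\CP$ we have $1/b\le\lambda\le1$, so
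\[
\frac12-\gen(f,\fNN)\le\min\{1,(1+\kappa^2)\lambda\}\le(1+\kappa)\lambda^{1/4}.
\]
Since $1+\kappa\le(1+\gamma A/\sigma)\,t\sqrt E$ for $t\ge1$, this recovers~\cite[Proposition~1]{ABC22}.

\end{document}
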